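# Endpoints Determine Eigenvalues for Dot-Product Kernels: Sharp Conditions, Rates and Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation with wide networks in kernel regimes is governed by the eigenvalues of a dot-product kernel on the sphere of $\mathbb R^d$. Bietti and Bach obtained these eigenvalues to leading order from a term $t^\nu$ in the expansions of the kernel function at $\pm1$, assuming that the expansions can be differentiated to all orders. We show that the expansions are equivalent to the eigenvalue asymptotics under either of two conditions: positive definiteness in dimension $d+2$, with no smoothness assumption, or a bound on one derivative of order greater than $d/2+2\nu$. Both thresholds are optimal. When the expansions have a power remainder, we find the exact worst-case error for kernels that are positive definite in dimension $d+j$, for every $j=0,1,\dots,\infty$. For $j=\infty$, which covers the kernels of wide fully-connected networks, the asymptotic formula persists in growing dimension precisely when $d=o(\log^2k)$, where $k$ is the frequency.

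## 1 Introduction

On the sphere, a wide fully-connected network in a kernel regime is described by a kernel $\kappa(x^\top y)$. Its reproducing kernel Hilbert space (RKHS) is determined by one eigenvalue $\mu_k$ for each frequency $k$. Bietti and Bach (2021) proved that a term $t^\nu$ in the expansions of $\kappa$ at $\pm1$ produces eigenvalues of order $k^{-d-2\nu+1}$. Adding ReLU layers preserves $\nu$, so deep and shallow ReLU kernels have the same decay.

Their theorem assumes that $\kappa$ is smooth on $(-1,1)$ and that the expansions can be differentiated indefinitely. Its full version also needs the expansions to continue, with finitely many terms, beyond order $\nu+1$. The conclusion is a leading-order equivalent in fixed dimension. This paper answers three questions that the theorem leaves open.

- *Which hypotheses are needed?* Theorem 1 turns the implication into an equivalence, under either of two conditions with optimal thresholds. It contains the theorem of Bietti and Bach.
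- *How accurate is the formula?* Theorem 2 gives the exact worst-case error, with no assumption on derivatives, at every level of positive definiteness.
- *How large may the dimension be?* Theorem 3 shows that the answer is $d=o(\log^2k)$.

**Related work.** Geifman et al. (2020) and Chen and Xu (2021) compare the ReLU neural tangent kernel (NTK) with the Laplace kernel, the latter by analytic continuation beyond the unit disc. Vakili et al. (2021) and Holzmüller and Schölpple (2026) reach other activations by applying the theorem of Bietti and Bach. Azevedo and Menegatto (2014), Scetbon and Harchaoui (2021) and Murray et al. (2023) start from the decay of individual Taylor coefficients, which endpoint expansions do not determine.

The closest classical results are the Tauberian theorems of Bingham (1978) and Malyarenko (2004); see Bingham and Symons (2018). Malyarenko relates the behaviour of $\kappa$ at $1$ to tail sums of the spectrum, for $0<\nu<1$. It is also known that positivity in higher dimensions gives $\mu_{k+2}\le\mu_k$ (Gneiting, 2013; Lu et al., 2023). For $\nu<1$, these two facts already lead to Corollary 5 below by a monotone density argument. To our knowledge, the optimal thresholds, the sharp error terms and the range of dimensions are new.

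Several tools are borrowed. Subtracting explicit singular functions is the strategy of Bietti and Bach. Combining smooth averages with positivity, and building counterexamples from sparse oscillating blocks, are standard in Tauberian remainder theory (Korevaar, 2004). Lemma 8 is a variant of localization estimates such as those of Narcowich et al. (2006), and Theorem 3 uses a theorem of Freud (1951).

## 2 Review of Dot-Product Kernels on the Sphere

### 2.1 Kernels of wide networks

Let $\kappa_f(u)=\mathbb E[f(X)f(Y)]$, where $X,Y$ are standard Gaussians with correlation $u$. This is a power series with non-negative coefficients, and $\kappa_f'=\kappa_{f'}$ for Lipschitz $f$ (Daniely et al., 2016). For an activation $\sigma$ with $\kappa_\sigma(1)=1$, the random feature kernel and the NTK (Jacot et al., 2018) of a network without biases are given by $\kappa^1_{\rm RF}(u)=\kappa^1_{\rm NTK}(u)=u$ and
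$$\kappa^\ell_{\rm RF}=\kappa_\sigma\circ\kappa^{\ell-1}_{\rm RF},\qquad \kappa^\ell_{\rm NTK}=\kappa^{\ell-1}_{\rm NTK}\cdot(\kappa_{\sigma'}\circ\kappa^{\ell-1}_{\rm RF})+\kappa^\ell_{\rm RF}.\tag{1}$$

### 2.2 Eigenvalues and positive definiteness

For $n\ge2$, let $\tau_n$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{(n-3)/2}$. Let $P_{k,n}$ be its orthogonal (Legendre) polynomials, normalized by $P_{k,n}(1)=1$. On $\mathbb S^{n-1}$, the eigenvalue of $\kappa(x^\top y)$ on spherical harmonics of degree $k$ is
$$\mu_{k,n}(\kappa)=\int\kappa\,P_{k,n}\,d\tau_n .$$
Its multiplicity is $N(n,k)\asymp(1+k)^{n-2}$. The input dimension is $d\ge2$, and we abbreviate $\mu_k=\mu_{k,d}$.

Let $\mathcal P_n$ be the set of continuous $\kappa$ that are positive definite on $\mathbb S^{n-1}$, meaning that all $\mu_{k,n}(\kappa)\ge0$. These sets decrease with $n$ and are closed under products. For $\kappa\in\mathcal P_n$ we have $\sum_kN(n,k)\mu_{k,n}(\kappa)=\kappa(1)$. The intersection $\mathcal P_\infty$ consists of the power series with non-negative summable coefficients (Schoenberg, 1942), and contains the kernels (1).

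For non-integer $s$ with $\operatorname{Re}s>0$, the Rodrigues formula and a Beta integral give the eigenvalues of $(1-t)^s$:
$$e_{k,n}(s)=C(n,s)\frac{\Gamma(k-s)}{\Gamma(k+s+n-1)},\qquad C(n,s)=\frac{2^{s+n-2}\,\Gamma(\frac n2)\,\Gamma(s+\frac{n-1}2)}{\sqrt\pi\,\Gamma(-s)}.\tag{2}$$
Those of $(1+t)^s$ are $(-1)^ke_{k,n}(s)$. For fixed $n$, $e_{k,n}(\nu)\sim C(n,\nu)k^{-n-2\nu+1}$.

## 3 Main Results and Applications to Deep Networks

### 3.1 Statement of the main theorems

Throughout, $\nu>0$ is not an integer, $p_{\pm1}$ are polynomials, and expansions are taken as $t\downarrow0$.

**Theorem 1 (Endpoint expansions are equivalent to decay).** *For a continuous function $\kappa$ on $[-1,1]$ and reals $c_{\pm1}$, consider the statements*
$$\kappa(\pm(1-t))=p_{\pm1}(t)+c_{\pm1}t^\nu+o(t^\nu)\quad\text{for some }p_{\pm1},\tag{E}$$
$$\mu_k(\kappa)=\big(c_1+(-1)^kc_{-1}+o(1)\big)\,C(d,\nu)\,k^{-d-2\nu+1}.\tag{S}$$
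*Then (S) implies (E). Conversely, (E) implies (S) under either of the following conditions:*

- *(a) $\kappa\in\mathcal P_{d+2}$;*
- *(b) for one integer $m>d/2+2\nu$, $\kappa$ is $C^m$ on $(-1,1)$ and $\kappa^{(m)}(u)=O((1-u^2)^{\nu-m})$.*

*Both thresholds are optimal for every $d$ and $\nu$. Namely, (E) holds and (S) fails for some $\kappa\in\mathcal P_{d+1}$, and for some $\kappa\in\mathcal P_d$ whose expansions can be differentiated $\lfloor d/2+2\nu\rfloor$ times. Both examples are $C^\infty$ on $(-1,1)$.*

The hypotheses of Bietti and Bach imply (b). Condition (a) is automatic for the kernels (1), so for them only (E) has to be checked.

To obtain a rate, suppose that
$$\kappa(\pm(1-t))=p_{\pm1}(t)+\sum_{i=1}^Rc_{i,\pm1}t^{\nu_i}+O(t^\beta),\qquad \nu=\nu_1<\dots<\nu_R<\beta,\tag{3}$$
where the $\nu_i$ are not integers. Put $\delta=\beta-\nu$. We measure the error relative to the leading order:
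$$\Delta_k=k^{d+2\nu-1}\Big(\mu_k(\kappa)-\sum_{i=1}^R\big(c_{i,1}+(-1)^kc_{i,-1}\big)e_{k,d}(\nu_i)\Big).$$

**Theorem 2 (Sharp error terms).** *Let $\kappa\in\mathcal P_{d+j}$ satisfy (3). For finite $j$, let $\xi=\dfrac{4\delta}{4\beta+d+j}$. There is a constant $A$ such that, for large $k$,*
$$\begin{aligned}
-Ak^{-j\xi/2}\le\Delta_k&\le Ak^{1-j/2-\xi}&&\text{if }j\in\{0,1\},\\
|\Delta_k|&\le Ak^{-j\xi/2}&&\text{if }2\le j<\infty,\\
|\Delta_k|&\le Ak^{-2\delta}(\log k)^{2\beta+d/2}&&\text{if }j=\infty.
\end{aligned}$$
*All of these bounds are attained. For every $d,j,\nu,\beta$, and for either the upper or the lower bound, some $\kappa\in\mathcal P_{d+j}$ satisfies (3) with $R=1$ and $c_{1,1}\neq0$, and has $\Delta_k$ of the sign and order of that bound along a subsequence.*

For example, take $d=3$, $\nu=1/2$ and $\beta=3/2$. The worst-case size of $\Delta_k$ is $k^{5/9}$ on $\mathcal P_3$, $k^{1/10}$ on $\mathcal P_4$, $k^{-4/11}$ on $\mathcal P_5$, and $k^{-2}(\log k)^{9/2}$ on $\mathcal P_\infty$. In general, one extra dimension guarantees (S) exactly when $\delta>\nu+(d+1)/4$. With no extra dimension, no power remainder is enough.

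**Theorem 3 (Growing dimension).** *Let $\kappa\in\mathcal P_\infty$ satisfy (3) with $R=1$ and coefficients $c_{\pm1}$. There are $A$ and $k_0$, independent of $d$, such that for $k\ge k_0$ and $2\le d\le k$,*
$$\left|\frac{\mu_{k,d}(\kappa)}{e_{k,d}(\nu)}-c_1-(-1)^kc_{-1}\right|\le A\,\frac{\sqrt d}{\log k}.$$
*Conversely, let $\beta>\nu$, and let $d_k\ge2$ be any sequence of dimensions that is not $o(\log^2k)$. For some such $\kappa$, the left-hand side with $d=d_k$ does not tend to zero.*

The obstruction is easiest to see for Taylor coefficients, which correspond to $d=\infty$. Adding $\varepsilon(1+t^2)^\nu$ to $\kappa$ leaves $c_{\pm1}$ unchanged, but adds an oscillation of order $k^{-\nu-1}$ to the even Taylor coefficients. The corollary on Taylor coefficients in Appendix B.1 of Bietti and Bach (2021) therefore needs an additional hypothesis.

### 3.2 Consequences for deep networks

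Since no derivatives of the expansions are needed, Theorem 1 applies to activations that are not piecewise smooth. Let $\sigma$ be Lipschitz and neither even nor odd, with $\kappa_\sigma(1)=1$. Assume that $\sigma'$ has bounded variation on $\mathbb R$ and at least one jump, and let $s_x$ be its jump at $x$. Set
$$D=\kappa_{\sigma'}(1),\qquad J=\frac1{\pi\sqrt2}\sum_xs_x^2e^{-x^2/2}.$$
Define $a_1=b_1=0$ and
$$a_\ell=Da_{\ell-1}+\tfrac23JD^{3(\ell-2)/2},\qquad b_\ell=Db_{\ell-1}+JD^{(\ell-2)/2}(1+D+\dots+D^{\ell-2}).$$

**Corollary 4 (Deep kernels with arbitrary kinks).** *For $L\ge3$, there are $a_L^-,b_L^-$ with $|a_L^-|<a_L$ and $|b_L^-|<b_L$ such that*
$$\mu_k(\kappa^L_{\rm RF})\sim\big(a_L+(-1)^ka_L^-\big)C(d,\tfrac32)\,k^{-d-2},\qquad \mu_k(\kappa^L_{\rm NTK})\sim\big(b_L+(-1)^kb_L^-\big)|C(d,\tfrac12)|\,k^{-d}.$$

Depth thus changes only the constants, wherever the kinks lie. Holzmüller and Schölpple (2026) treat a singularity at the origin and conjecture similar results for other locations. The corollary gives the expected decay for first-order kinks in the setting (1).

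### 3.3 Extensions to other kernels

**Kernels known at one endpoint.** Summing two consecutive eigenvalues removes the need for any information at $-1$.

**Corollary 5.** *Let $\kappa\in\mathcal P_{d+2}$. Then $\kappa(1-t)=p_1(t)+ct^\nu+o(t^\nu)$ for some $p_1$ if and only if $\mu_k+\mu_{k+1}=(2c+o(1))C(d,\nu)k^{-d-2\nu+1}$.*

With $\nu=1/2$, this covers every positive definite radial kernel on $\mathbb R^{d+2}$ that behaves like $1-c'\|x-y\|$ near the diagonal. Compactly supported kernels with singularities inside $(-1,1)$ are included.

**Complete expansions.** If $\kappa\in\mathcal P_\infty$ has endpoint expansions to all orders, Theorem 2 gives an expansion of $\mu_k$ to all orders. Lemma 7 also shows that, on $\mathcal P_\infty$, the differentiation assumption in the full theorem of Bietti and Bach follows from its other assumptions, after decreasing their $\epsilon$.

## 4 Discussion

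Endpoint expansions control averages of eigenvalues over windows of frequencies. Passing to a single eigenvalue requires regularity or positivity, and Theorems 1 and 2 measure how much of each is needed. Neural kernels are positive definite in every dimension, so for them the passage costs only a power of $\log k$.

Theorem 3 marks the limit of the approach. Once $d$ reaches the order of $\log^2k$, expansions of the form (3) no longer determine $\mu_k$ to leading order. We do not claim that the rate $\sqrt d/\log k$ is optimal below this threshold, and for fixed $d$ Theorem 2 improves it. Finding the best rate in between remains open.

## A Background on Legendre Polynomials

Write $\rho=\sqrt{1-t^2}$, $\alpha=(d-2)/2$ and $\gamma=(n-2)/2$. The norm $\|\cdot\|$ is the supremum norm, and $l\equiv k$ means that $l$ and $k$ have the same parity. Constants in $\lesssim$ may depend on $\kappa$, the dimensions, the exponents and the orders of differentiation. They never depend on $t$, on frequencies, or on the scales $h,H,K,\lambda$.

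We use the classical identities, for $k\ge1$,
$$P_{k,n}'=\tfrac{k(k+n-2)}{n-1}P_{k-1,n+2},\qquad(\rho^{n-1}P_{k-1,n+2})'=-(n-1)\rho^{n-3}P_{k,n},\tag{4}$$
$$tP_{k,n}=\tfrac{k+n-2}{2k+n-2}P_{k+1,n}+\tfrac k{2k+n-2}P_{k-1,n},\tag{5}$$
and the bounds on $[-1,1]$ (Szegő, 1975, §7.32)
$$|P_{k,n}|\le1,\qquad|P_{k,n}|\lesssim(1+k\rho)^{-\gamma}.\tag{6}$$

For $k\sin\theta\ge1$, Szegő's Theorem 8.21.13 gives, with a constant $c_d>0$,
$$P_{k,d}(\cos\theta)=c_d(k\sin\theta)^{-\alpha}\Big[\cos\big((k+\alpha)\theta-\tfrac{\alpha\pi}2\big)+O\big(\tfrac1{k\sin\theta}\big)\Big].$$
Hence, for fixed $0<a<b$, and when $H$ and $k/H$ are large,
$$\int_{a\le H\rho\le b}P_{k,d}^2\,d\tau_d\gtrsim k^{-2\alpha}H^{-1}.\tag{7}$$

Laplace's formula writes $P_{k,d}(z)$ as an average of $(z+is\sqrt{1-z^2})^k$ over $s\in[-1,1]$. Since $|z|\le1+|1-z^2|^{1/2}$, it follows that
$$|P_{k,d}(z)|\le\exp(2k|1-z^2|^{1/2}),\qquad z\in\mathbb C.\tag{8}$$

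**Changing dimension.** Let $n=d+j$ with $j\ge1$, and let $f$ be continuous with $\sum_lN(n,l)|\mu_{l,n}(f)|<\infty$. Gegenbauer's connection formula (DLMF 18.18.16, taken as a limit if $d=2$) gives
$$\mu_{k}(f)=\sum_{l\ge k,\ l\equiv k}w_k(l)\,\mu_{l,n}(f),\qquad w_k(x)=\frac{\Gamma(\frac d2)(x+\gamma)}{\Gamma(\frac n2)\Gamma(\frac j2)}\cdot\frac{\Gamma(\frac{x-k+j}2)}{\Gamma(\frac{x-k+2}2)}\cdot\frac{\Gamma(\frac{x+k+n-2}2)}{\Gamma(\frac{x+k+d}2)}.\tag{9}$$
The weights are positive. Each of the last two factors has the form $\Gamma(y+j/2-1)/\Gamma(y)$ with $y\ge1$. By Stirling's formula in a sector and Cauchy's estimates, the $s$-th derivative of this ratio is $O(y^{j/2-1-s})$. Therefore
$$|w_k^{(s)}(x)|\lesssim x^{j/2}(1+x-k)^{j/2-1-s}\quad(x\ge k\ge1),\qquad w_k(k)\asymp k^{j/2}.\tag{10}$$

**Cutoffs.** Fix a smooth even function $\chi$ that is non-increasing on $[0,\infty)$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\varphi(y)=(\chi(y)-\chi(2y))\mathbf 1_{y>0}$ and $\varphi_H(t)=\varphi(H\rho)$.

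For $H\ge1$, the function $\varphi_H$ is non-negative, is supported in $I_H=\{1/2\le H\rho\le2\}$, and satisfies $\|\varphi_H^{(s)}\|\lesssim H^{2s}$. Moreover $\varphi(1)=1$, and $\sum_{H=1,2,4,\dots}\varphi_H=1$ on $(-1,1)$.

## B Proofs of Theorems 1 and 2

After proving necessity, we subtract the singular terms of $\kappa$ and bound the eigenvalues of the remainder, first through regularity and then through positivity. Section B.1 constructs the extremal examples.

**(S) implies (E).** Let $f=\kappa-c_1(1-t)^\nu-c_{-1}(1+t)^\nu$. By (S) and (2), $f=\sum_kf_kP_{k,d}$ with $f_k=o(k^{-1-2\nu})$. Let $q=\lfloor\nu\rfloor$, and let $T_k$ be the Taylor polynomial of degree $q$ of $P_{k,d}(1-t)$ at $t=0$. By (4) and (6), $\|P_{k,d}^{(s)}\|\lesssim k^{2s}$. Thus $\sum f_kT_k$ converges to a polynomial, and
$$|P_{k,d}(1-t)-T_k(t)|\lesssim\min\{(k^2t)^q,(k^2t)^{q+1}\}.$$
Since $q<\nu<q+1$, the sum of the right-hand side against $k^{-1-2\nu}$ is $O(t^\nu)$. Any fixed finite set of terms contributes $O(t^{q+1})$. Hence $f(1-t)=\sum f_kT_k(t)+o(t^\nu)$. The same argument for $f(-t)$ handles the other endpoint. ∎

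**Reduction to a remainder.** Under (3), Hermite interpolation at $\pm1$ gives a polynomial $p$ such that
$$\kappa=\kappa_*+r,\qquad\kappa_*=p+\sum_i\big(c_{i,1}(1-t)^{\nu_i}+c_{i,-1}(1+t)^{\nu_i}\big),\qquad|r|\lesssim\rho^{2\beta}.$$
Under (E), the same holds with $R=1$ and $r=o(\rho^{2\nu})$ as $\rho\to0$. In that case we set $\beta=\nu$ and $\delta=0$.

In both cases $\Delta_k=k^{d+2\nu-1}\mu_k(r)$ for large $k$, and (S) is equivalent to $\Delta_k\to0$. By (2), for each $n$,
$$|\mu_{l,n}(\kappa_*)|\lesssim(1+l)^{-n-2\nu+1}.\tag{11}$$

**Bounds through regularity.**

**Lemma 6 (Integration by parts on one scale).** *If $f\in C^s$ is supported in $I_H$ and $k\ge\max(1,2s)$, then*
$$|\mu_{k,n}(f)|\lesssim k^{-\gamma}H^{-\gamma-1}(kH)^{-s}\|f^{(s)}\|.\tag{12}$$
*Consequently, let $b>0$, $m>2b+d/2$, $k\ge2m$ and $1\le\lambda\le k$. For bounded $r\in C^m(-1,1)$,*
$$k^{d+2b-1}|\mu_k(r)|\lesssim\lambda^{2b+d/2}\Big(\sup_{H\ge k/\lambda}H^{2b}\|r\varphi_H\|+\lambda^{-m}\sup_{1\le H\le k/\lambda}H^{2b-2m}\|(r\varphi_H)^{(m)}\|\Big).\tag{13}$$

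*Proof.* Integrating by parts $s$ times with (4) gives $\mu_{k,n}(f)=c_{n,s}\,\mu_{k-s,n+2s}(f^{(s)})$. On $I_H$ we have $|P_{k-s,n+2s}|\lesssim(H/k)^{\gamma+s}$, and $\tau_{n+2s}(I_H)\lesssim H^{-2\gamma-2s-1}$. This proves (12).

For (13), apply (12) with $n=d$ to $r\varphi_H$ for dyadic $H$. Take $s=0$ when $H\ge k/\lambda$ and $s=m$ otherwise. The two suprema are then multiplied by the geometric sums of $(k/H)^{2b+d/2}$ and $(k/H)^{2b+d/2-m}$ over these ranges. ∎

*Proof of Theorem 1(b).* We have $r=o(\rho^{2\nu})$ and $|r^{(m)}|\lesssim\rho^{2\nu-2m}$. On the interval centred at $t$ of length $\ell=1-|t|$, use the interpolation inequality $\|r^{(s)}\|\lesssim\ell^{-s}\|r\|+\ell^{m-s}\|r^{(m)}\|$. It gives $|r^{(s)}|\lesssim\rho^{2\nu-2s}$ for all $s\le m$.

In (13) with $b=\nu$ and fixed $\lambda$, the first supremum tends to zero and the second is bounded. Thus $\limsup|\Delta_k|\lesssim\lambda^{2\nu+d/2-m}$. Let $\lambda\to\infty$. ∎

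**Lemma 7 (Differentiating a remainder).** *Let $r$ be bounded and holomorphic in the unit disc, with $|r|\lesssim\rho^{2\beta}$ on $(-1,1)$. Then $|r^{(s)}|\lesssim\rho^{2\beta-2s}\log^s(2/\rho)$ on $(-1,1)$ for every $s$.*

*Proof.* Let $\ell=1-|t|\asymp\rho^2$ and $F(z)=r(t+\ell z)$. Then $F$ is bounded in the unit disc, and $|F|\lesssim\ell^\beta$ on $[-\frac12,\frac12]$. Let $T$ be its Taylor polynomial of degree $N=s+\lceil\beta\log_2(1/\ell)\rceil$. On that interval $|F-T|\lesssim2^{-N}$, so $|T|\lesssim\ell^\beta$. Bernstein's inequality, iterated on nested intervals, gives
$$\ell^s|r^{(s)}(t)|=|T^{(s)}(0)|\lesssim N^s\ell^\beta.\qquad∎$$

*Proof of the bound in Theorem 2 for $j=\infty$.* Lemma 7 applies to $r=\kappa-\kappa_*$ and yields $\|(r\varphi_H)^{(m)}\|\lesssim H^{2m-2\beta}\log^m(2H)$. Use (13) with $b=\beta$ and $\lambda=\log k$. ∎

**Bounds through positivity.** For $1\le H\le K$, call a smooth function $g$ a *$(K,H)$-window* if it is supported in a subinterval of $[K/2,2K]$ of length at most $4H$, and $\|g^{(s)}\|\lesssim H^{-s}$ for every $s$.

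**Lemma 8 (Averages over a window).** *There is a bounded non-increasing function $\eta$ such that, for large $K$ and every $(K,H)$-window $g$,*
$$\Big|\sum_lg(l)\mu_{l,n}(r)\Big|\lesssim\eta(H)K^{-\gamma}H^{-2\beta-\gamma},$$
*where $l$ runs over either parity class. Under (E), one can take $\eta(H)\to0$ as $H\to\infty$.*

*Proof.* Let $G=\sum_lg(l)P_{l,n}$. Applying (5) twice gives
$$\rho^2P_{l,n}=b_+(l)(P_{l,n}-P_{l+2,n})+b_-(l)(P_{l,n}-P_{l-2,n}),$$
where $b_\pm=\frac14+v_\pm$ and the $v_\pm$ are rational functions vanishing at infinity. Thus $\rho^2G=\sum_l(\mathcal Jg)(l)P_{l,n}$, with
$$\mathcal Jg(x)=\tfrac14\big(2g(x)-g(x-2)-g(x+2)\big)+\sum_\pm\big((v_\pm g)(x)-(v_\pm g)(x\mp2)\big).$$
Since $v_\pm^{(s)}(x)=O(x^{-1-s})$ and $H\le K$, we have $\|(\mathcal Jg)^{(s)}\|\lesssim H^{-2-s}$. The support grows by at most $2$ on each side.

By iteration, $\rho^{2M}G$ has $O(H)$ coefficients of size $O(H^{-2M})$, all at degrees comparable to $K$. So (6) gives, for every $M$,
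$$|G|\lesssim H(K\rho)^{-\gamma}(1+H\rho)^{-2M}.$$
For large $M$,
$$\int|rG|\,d\tau_n\lesssim HK^{-\gamma}\int_0^{\pi/2}\theta^{2\beta+\gamma}(1+H\theta)^{-2M}d\theta\lesssim K^{-\gamma}H^{-2\beta-\gamma}.$$
This proves the lemma with $\eta=1$. Under (E), use $|r|\le\varepsilon\rho^{2\nu}+C_\varepsilon\rho^{2\nu+1}$ in the last step and take $\eta(H)=\inf_{\varepsilon>0}(\varepsilon+C_\varepsilon/H)$. ∎

**Lemma 9 (From averages to one eigenvalue).** *Let $n=d+j<\infty$ and $\kappa\in\mathcal P_n$. For large $k$ and $1\le h\le k/4$, put $\lambda=k/h$ and $\Omega=\eta(h)k^{-2\delta}\lambda^{2\beta+n/2}$. Then*
$$-\Delta_k\lesssim(1+\Omega)\lambda^{-j/2},\qquad\Delta_k\lesssim(1+\Omega)k^{-j/2}h^{\max(1,j/2)}.$$

*Proof.* The function $g(x)=\chi((x-k)/h)$ is a $(k,h)$-window. By (11) and Lemma 8,
$$\sum_{l\equiv k}g(l)\mu_{l,n}(\kappa)\lesssim(1+\Omega)\,h\,k^{-n-2\nu+1}.\tag{14}$$
If $j=0$, then $\mu_k(\kappa)$ lies between zero and this sum, and (11) finishes the proof.

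Let $j\ge1$. Formula (9) applies to $\kappa$ and $\kappa_*$, hence to $r$. We split it using
$$1=g(x)+\sum_{H=2h,4h,\dots}\varphi\Big(\frac{x-k}H\Big),\qquad x\ge k.$$

*Distant frequencies.* Let $K=k+H$. By (10), $w_k(x)\varphi((x-k)/H)$ equals $K^{j/2}H^{j/2-1}$ times a $(K,H)$-window. Since $\gamma=\alpha+j/2$, Lemma 8 bounds its contribution to $\mu_k(r)$ by a constant times $\eta(h)k^{-\alpha}H^{-2\beta-\alpha-1}$. The sum over $H$ therefore contributes $O(\Omega\lambda^{-j/2})$ to $\Delta_k$.

*Nearby frequencies.* What remains is $S(\kappa)-S(\kappa_*)$, where
$$S(f)=k^{d+2\nu-1}\sum_{l\ge k,\ l\equiv k}w_k(l)g(l)\mu_{l,n}(f).$$
By (10) and (11), $|S(\kappa_*)|\lesssim\lambda^{-j/2}$. Every term of $S(\kappa)$ is non-negative, and $w_k\lesssim k^{j/2}h^{\max(0,j/2-1)}$ on $[k,k+2h]$. Thus (14) gives
$$0\le S(\kappa)\lesssim(1+\Omega)k^{-j/2}h^{\max(1,j/2)}.$$
Both claims follow, because $\lambda^{-j/2}=k^{-j/2}h^{j/2}$. ∎

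*Proof of Theorem 1(a).* Take $j=2$ and fix $\lambda\ge4$. Then $\Omega\to0$ as $k\to\infty$, so $\limsup|\Delta_k|\lesssim1/\lambda$. Let $\lambda\to\infty$. ∎

*Proof of the bounds in Theorem 2 for finite $j$.* We have $0<\xi<1$ and $\xi(2\beta+n/2)=2\delta$. Apply Lemma 9 with $h=k^{1-\xi}$, for which $\Omega\lesssim1$. ∎

### B.1 Optimality

**A base kernel.** The Taylor coefficients of $\Gamma(-\nu)(1-t)^\nu$ are $\Gamma(l-\nu)/l!$. Let $f_\nu$ be obtained by replacing those with $l<\nu$ by $1$. The Taylor coefficients of $f_\nu$ are positive and comparable to $(1+l)^{-\nu-1}$. All its eigenvalues are therefore positive, and (2) gives $\mu_{l,n}(f_\nu)\asymp(1+l)^{-n-2\nu+1}$. It satisfies (3) for every $\beta>\nu$, with $R=1$, $c_{1,1}=\Gamma(-\nu)$ and $c_{1,-1}=0$.

Our examples are $f_\nu\pm\varepsilon r$, where $\varepsilon>0$ is small and $r=\sum_{k\in\mathcal K}r_k$. Here $\mathcal K$ is an infinite set of large even integers whose consecutive ratios exceed $4$. We use two observations.

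*Positivity.* We have $f_\nu\pm\varepsilon r\in\mathcal P_n$ if the series converges uniformly and
$$|\mu_{l,n}(r_k)|\lesssim\begin{cases}k^{-n-2\nu+1},&l\in[k/2,2k],\\(k+l)^{-n-2\nu},&\text{otherwise.}\end{cases}\tag{15}$$
Indeed, summing over $k$ gives $|\mu_{l,n}(r)|\lesssim(1+l)^{-n-2\nu+1}$.

*Separation.* Let $E_l>0$. Suppose that $\|r_k\|\to0$, and that $\mu_l(r_k)=o(E_l)$ as $l\to\infty$ for each fixed $k$. Choosing the elements of $\mathcal K$ one at a time, we can make $\sum\|r_k\|$ finite and ensure that
$$\mu_k(r)=\mu_k(r_k)+o(E_k)\quad\text{along }\mathcal K.\tag{16}$$
Earlier terms are controlled by the second assumption, and later terms by their norms. Any further sparsity can be imposed at the same time.

We also need a consequence of Jackson's theorem. Suppose that the $M$-th derivative of $\theta\mapsto\Psi(\cos\theta)$ is $O(H^M)$. Then $\Psi$ is within $O((H/L)^M)$ of a polynomial of degree less than $L/2$. By orthogonality, in any fixed dimension $n$,
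$$|\mu_{L,n}(u\Psi)|\lesssim(H/L)^M\quad\text{for polynomials }u\text{ with }\deg u\le L/2,\ \|u\|\le1.\tag{17}$$

**Lemma 10 (Oscillating blocks).** *Fix $b<1$ and $n=d+j$. For large $H\le k^b$, the function $B_{k,H}=(k/H)^\alpha P_{k,d}\,\varphi_H$ satisfies*

1. *$\|B_{k,H}^{(s)}\|\lesssim(kH)^s$ for every $s$;*
2. *$\mu_k(B_{k,H})\gtrsim k^{-\alpha}H^{-\alpha-1}$;*
3. *$|\mu_{l,n}(B_{k,H})|\lesssim k^{-\gamma}H^{-\gamma-1}$ for $l\in[k/2,2k]$;*
4. *$|\mu_{l,n}(B_{k,H})|\lesssim(k+l)^{-M}$ for all other $l$ and every $M$.*

*Proof.* Item 1 follows from (4) and (6), item 2 from (7), and item 3 from (12) with $s=0$.

For item 4 with $l>2k$, apply (17) with $L=l$. If $l<k/2$, write $\mu_{l,n}(P_{k,d}\varphi_H)=c_{n,d}\,\mu_{k,d}(P_{l,n}\rho^j\varphi_H)$ and apply (17) with $L=k$. In both cases $H/L\le L^{b-1}$, and the exponent in (17) is arbitrary. ∎

**The number of derivatives in Theorem 1.** Let $m_0=d/2+2\nu$ and
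$$r_k=\frac1{\log k}\sum_{H\text{ dyadic},\ k^{1/4}\le H\le k^{1/2}}H^{-2\nu}(H/k)^{m_0}B_{k,H}.$$
Take $\mathcal K$ so sparse that the $r_k$ have disjoint supports. The sum $r$ is then locally finite, hence smooth, on $(-1,1)$. The sets $I_H$ have bounded overlap, so item 1 gives $r^{(s)}=o(\rho^{2\nu-2s})$ for all integers $0\le s\le m_0$.

There are about $\log k$ values of $H$, and for each of them
$$H^{-2\nu}(H/k)^{m_0}\,k^{-\alpha}H^{-\alpha-1}=k^{-d-2\nu+1}.$$
Lemma 10 therefore gives (15) with $n=d$, as well as $\mu_k(r_k)\gtrsim k^{-d-2\nu+1}$. By (16), $f_\nu+\varepsilon r\in\mathcal P_d$ violates (S). ∎

**The bounds $\pm k^{-j\xi/2}$, for every finite $j$.** Let $H=k^{1-\xi}$ and $r_k=H^{-2\beta}B_{k,H}$, again with disjoint supports. Then $|r|\lesssim\rho^{2\beta}$. The definition of $\xi$ reads
$$H^{2\beta+\gamma+1}=k^{2\nu+\gamma+1}.\tag{18}$$
Items 3 and 4 thus give (15), and item 2 gives $k^{d+2\nu-1}\mu_k(r_k)\gtrsim(H/k)^{j/2}=k^{-j\xi/2}$. Item 4 in dimension $d$ allows us to use (16). The kernels $f_\nu\pm\varepsilon r\in\mathcal P_{d+j}$ attain this order with both signs. ∎

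**The upper bound for $j\in\{0,1\}$.** Keep $H=k^{1-\xi}$. Let $\Phi\in\mathcal P_n$ be such that $\Phi(1)=1$ and $\Phi(\cos\theta)$ is smooth in $\theta$. In particular $\|\Phi\|=1$. Define
$$r_k^+=k^{-1-2\nu}H\,P_{k,n}\Phi,\qquad r_k^-=r_k^+\,\chi(H\rho),\qquad r_k=r_k^+-r_k^-.$$
Then $\|r_k^\pm\|\le k^{-2\nu}$. By (6) and (18),
$$|r_k|\lesssim\rho^{2\beta}(H\rho)^{-2\beta-\gamma}\mathbf 1_{H\rho\ge1}.$$
The values of $H$ grow at least geometrically along $\mathcal K$, so $|r|\lesssim\rho^{2\beta}$.

The $r_k^-$ satisfy (15). For $l\in[k/2,2k]$, integrate (6) over $\{H\rho\le2\}$; for other $l$, use (17). Also $r_k^+\in\mathcal P_n$, as a product of elements of $\mathcal P_n$. Hence $f_\nu+\varepsilon r\in\mathcal P_n$.

The function $P_{k,n}(\Phi-\mu_{0,n}(\Phi))$ lies in $\mathcal P_n\subset\mathcal P_d$. Moreover $\mu_k(P_{k,n})\asymp k^{j/2}/N(n,k)$, by orthogonality if $j=0$ and by (9)–(10) if $j=1$. Therefore
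$$k^{d+2\nu-1}\mu_k(r_k^+)\gtrsim\mu_{0,n}(\Phi)\,Hk^{-j/2}.$$
On the other hand, (6) gives
$$k^{d+2\nu-1}|\mu_k(r_k^-)|\lesssim H\int_0^{\pi/H}(k\theta)^{-j/2}d\theta\lesssim H^{j/2}k^{-j/2}.$$
This is smaller than $Hk^{-j/2}$ by a power of $k$. The other $r^+_{k'}$ contribute non-negatively to $\mu_k$, and the other $r^-_{k'}$ are negligible by (16) and (17). With $\Phi=1$ we obtain $\Delta_k\gtrsim k^{1-j/2-\xi}$ along $\mathcal K$. ∎

**The number of dimensions in Theorem 1.** Use the previous construction with $j=1$ and with $\delta$ so small that $\xi<1/2$. For the $i$-th element of $\mathcal K$, use a function $\Phi_i$ supported in $[1-1/i,1]$. The normalized self-convolution of a smooth non-negative zonal bump on a small cap of $\mathbb S^{n-1}$ has the required properties, and $\mu_{0,n}(\Phi_i)>0$.

Choose $k$ after $\Phi_i$, so large that $\mu_{0,n}(\Phi_i)\ge1/\log k$ and that the second case of (15) holds for $r_k^-$ with constant $1$. This is possible because $M$ in (17) is arbitrary. The other displayed estimates are uniform in $\Phi_i$.

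The sum $r$ is now locally finite, hence smooth, on $(-1,1)$. Along $\mathcal K$ we have $\Delta_k\gtrsim k^{1/2-\xi}/\log k\to\infty$, so (S) fails. ∎

**The logarithm for $j=\infty$.** Let $N=\lceil\delta\log_4k\rceil$, $H=k/N$ and $\Psi_N(x)=e^{-x}\sum_{i<N}x^i/i!$. Define
$$r_k=N^\alpha\rho^{2\beta}(H\rho)^{\alpha+1}\,\Psi_N(12k\rho)\,P_{k,d}.$$

*Size and eigenvalues.* For $x\ge0$, $\Psi_N(x)$ is the probability that a Gamma variable with mean and variance $N$ exceeds $x$. Hence $0\le\Psi_N(x)\le\min(1,2N^2/x^2)$, and $\Psi_N(x)\ge1/2$ when $x\le N/2$ and $N\ge8$.

The first bound and (6) give $|r_k|\lesssim\rho^{2\beta}\min(H\rho,(H\rho)^{-1})$. So $\|r_k\|\to0$, and $|r|\lesssim\rho^{2\beta}$ for sparse $\mathcal K$. The second bound and (7), applied on $\frac1{48}\le H\rho\le\frac1{24}$, give
$$\mu_k(r_k)\gtrsim N^\alpha H^{-2\beta-1}k^{-2\alpha}\asymp E_k:=k^{-d-2\beta+1}(\log k)^{2\beta+d/2}.$$
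For fixed $k$ we have $r_k^{(s)}=O(\rho^{2\beta-2s})$ for every $s$. Then (13) with $\lambda=1$ gives $\mu_l(r_k)=O(l^{-d-2\beta+1})=o(E_l)$, so (16) applies.

*Taylor coefficients.* It remains to show that $f_\nu\pm\varepsilon r\in\mathcal P_\infty$. Since $k$ is even, $r_k(t)=F(t^2)$ with $F$ holomorphic on $\mathbb C\setminus[1,\infty)$, where now $\rho=(1-w)^{1/2}$. If $|\arg x|\le\pi/3$, then
$$|\Psi_N(x)|\le e^{-|x|/2}\,4^Ne^{|x|/4}\le4k^\delta e^{-|x|/4}.$$
Together with (8), this gives, on the sector $|\arg(1-w)|\le2\pi/3$,
$$|F(w)|\le4k^\delta|\rho|^{2\beta}(k|\rho|)^{\alpha+1}e^{-k|\rho|}\lesssim k^{-\delta}|1-w|^\nu.$$

As in singularity analysis (Flajolet and Sedgewick, 2009), move Cauchy's contour to the rays $w=1+ye^{\pm i\pi/3}$, $y\ge0$. For $l>\nu$, the $l$-th coefficient of $F$ is then bounded by a constant times
$$k^{-\delta}\int_0^\infty y^\nu(1+y/2)^{-l-1}dy\lesssim k^{-\delta}l^{-\nu-1}.$$
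For $l<\nu$, the unit circle gives $O(k^{-\delta})$. Summing over $\mathcal K$, the Taylor coefficients of $r$ are $O((1+l)^{-\nu-1})$. Thus $f_\nu\pm\varepsilon r\in\mathcal P_\infty$, and these kernels attain the bound with both signs. ∎

## C Proof of Theorem 3

In this appendix, constants do not depend on $d$. We use Freud's remainder theorem (Freud, 1951; Korevaar, 2004, Chapter VII) in the following form. Let $a_l\ge0$ and $\omega,\epsilon>0$. If $\sum_la_le^{-lx}=x^{-\omega}(c+O(x^\epsilon))$ as $x\downarrow0$, then
$$\sum_{l\le y}a_l=y^\omega\Big(\frac c{\Gamma(\omega+1)}+O\Big(\frac1{\log y}\Big)\Big).$$

**The Taylor coefficients seen by one eigenvalue.** Let $k$ be large, $\Lambda=k(k+d-2)$ and $W(l)=\mu_{k,d}(t^l)\ge0$. Then $W(l)=0$ unless $l\ge k$ and $l\equiv k$.

The operator $\rho^2\partial^2-(d-1)t\partial$ is symmetric for $\tau_d$ and has eigenvalue $-\Lambda$ on $P_{k,d}$. Applying it to $t^l$ gives
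$$W(l)-W(l-2)=W(l)\,\frac{\Lambda/l-(d-1)}{l-1}.\tag{19}$$

Put $Z(s)=\sum_lW(l)\Gamma(l-s)/l!=\Gamma(-s)e_{k,d}(s)$. Let $X\ge k$ be a random integer with law $W(l)\Gamma(l-\nu)/(l!\,Z(\nu))$, and let $Y=\Lambda/X$. Then
$$\mathbb E\frac1{X-\nu-1}=\frac{Z(\nu+1)}{Z(\nu)},\qquad\mathbb E\frac1{(X-\nu-1)(X-\nu-2)}=\frac{Z(\nu+2)}{Z(\nu)}.$$
By (2),
$$\frac{Z(s+1)}{Z(s)}=\frac{d+2s-1}{(k-s-1)(k+s+d-1)}.$$
So, up to factors $1+O(1/k)$, $\mathbb EY$ equals $d+2\nu-1$ and $\mathbb EY^2$ equals $(d+2\nu-1)(d+2\nu+1)$. For all $d\ge2$, it follows that
$$\mathbb E(Y-d+1)^2\lesssim d+d^2/k.\tag{20}$$

**The upper bound.** Write $\kappa=\kappa_*+r$ as before, and let $b_l(\cdot)$ denote Taylor coefficients. Fix an integer $M>\nu$, and write $l^{\underline M}=l(l-1)\cdots(l-M+1)$. Differentiating $\frac12(\kappa(t)+(-1)^k\kappa(-t))$ a total of $M$ times and using Lemma 7 gives, for some $\epsilon>0$,
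$$\sum_{l\equiv k}l^{\underline M}b_l(\kappa)e^{-lx}=x^{\nu-M}\Big(\frac{(c_1+(-1)^kc_{-1})\Gamma(M-\nu)}{2\Gamma(-\nu)}+O(x^\epsilon)\Big).$$
Freud's theorem evaluates the partial sums of $l^{\underline M}b_l(\kappa)$ over $l\equiv k$. The same evaluation holds for $\kappa_*$ by direct summation, since for large $l$
$$b_l(\kappa_*)=\big(c_1+(-1)^lc_{-1}\big)\frac{\Gamma(l-\nu)}{\Gamma(-\nu)\,l!}.$$
Subtracting, $\sum_{l\le y,\,l\equiv k}l^{\underline M}b_l(r)=O(y^{M-\nu}/\log y)$. Partial summation then gives
$$T(l):=\sum_{i\ge l,\ i\equiv k}b_i(r)=O(l^{-\nu}/\log l).$$

A second summation by parts, followed by (19), yields
$$|\mu_{k,d}(r)|=\Big|\sum_{l\ge k,\ l\equiv k}T(l)\big(W(l)-W(l-2)\big)\Big|\lesssim\frac{Z(\nu)}{\log k}\,\mathbb E|Y-d+1|.$$
For $d\le k$, the expectation is $O(\sqrt d)$ by (20). Since $Z(\nu)=\Gamma(-\nu)e_{k,d}(\nu)$, this proves the bound.

**The converse.** Choose $c>0$ and an infinite set $\mathcal K$ of large integers on which $d_k\ge c\log^2k$. Take it so sparse that each element exceeds the sixth power of the previous one. Let $M=\lceil\beta\rceil$, and for $k\in\mathcal K$ put
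$$s_k=\nu+i(3M+1)\log k,\qquad u_k=1-k^{-3},\qquad v_k=1-k^{-1/2}.$$
Below, $Z$ and $X$ refer to the pair $(k,d_k)$. Choose $|\zeta_k|=1$ with $\zeta_kZ(s_k)>0$, and set
$$r(t)=\sum_{k\in\mathcal K}\operatorname{Re}\Big[\zeta_k\Gamma(-s_k)\big((1-u_kt)^{s_k}-(1-v_kt)^{s_k}\big)\Big].$$

For $m\le M$, the $m$-th derivative of the $k$-th term is $O(|\Gamma(m-s_k)|k^{3M})$ on $[-1,1]$. This is $O(1/k)$, because $|\Gamma(m-s_k)|\lesssim e^{-\operatorname{Im}s_k}$. So $r\in C^M[-1,1]$, and $f_\nu+\varepsilon r$ satisfies (3) with the coefficients of $f_\nu$.

Let $g_k(l)=u_k^l-v_k^l\ge0$. The intervals $[v_k,u_k]$ are disjoint, so $\sum_kg_k(l)\le1$. We have
$$b_l(r)=\sum_kg_k(l)\,\frac{\operatorname{Re}[\zeta_k\Gamma(l-s_k)]}{l!},$$
and $|\Gamma(l-s_k)|\le\Gamma(l-\nu)$ for $l>\nu$. Hence $f_\nu+\varepsilon r\in\mathcal P_\infty$ for small $\varepsilon$. For the same reasons, when $k\in\mathcal K$,
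$$\frac{\mu_{k,d_k}(r)}{Z(\nu)}\ge\frac{|Z(s_k)|}{Z(\nu)}-2\,\mathbb E[1-g_k(X)].\tag{21}$$

By (20), $Y\ge d_k/2$ with probability tending to one. On this event $k\le X\le3k^2$, so the expectation in (21) tends to zero.

Finally, for $x\ge1$ and real $y$,
$$e^{-y^2/x}\le\frac{|\Gamma(x+iy)|}{\Gamma(x)}=\prod_{m\ge0}\Big(1+\frac{y^2}{(x+m)^2}\Big)^{-1/2}\le1.$$
With (2), this gives
$$\frac{|Z(s_k)|}{Z(\nu)}\ge\exp\Big(-O\Big(\frac{\log^2k}{d_k}+\frac{\log^2k}k\Big)\Big).$$
Thus the left-hand side of (21) stays bounded away from zero along $\mathcal K$, and $f_\nu+\varepsilon r$ is the required kernel. ∎

## D Other Proofs

### D.1 Proof of Corollary 4

Let $f,g$ have bounded variation, and let $X,Y$ be standard Gaussians with correlation $1-t$. By symmetry and Fubini's theorem,
$$\mathbb E[f(X)g(Y)]=\mathbb E[f(X)g(X)]-\frac12\iint Q_t(x,y)\,df(x)\,dg(y),$$
where $Q_t(x,y)$ is the probability that both $x$ and $y$ lie between $X$ and $Y$.

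The variables $U=(X+Y)/2$ and $V=(X-Y)/2$ are independent, with variances $1-t/2$ and $t/2$. Given $V$, the event says that $U$ lies in an interval of length $(2|V|-|x-y|)_+$ centred at $(x+y)/2$. So $Q_t/\sqrt t$ is uniformly bounded for $t\le1$, and tends to $\frac{\sqrt2}\pi e^{-x^2/2}\mathbf 1_{x=y}$.

Apply dominated convergence with $f=\sigma'$, and with $g=\sigma'$ or $g=\sigma'(-\,\cdot)$. This gives
$$\kappa_{\sigma'}(1-t)=D-J\sqrt t+o(\sqrt t),\qquad\kappa_{\sigma'}(-1+t)=\kappa_{\sigma'}(-1)+J_-\sqrt t+o(\sqrt t),$$
where $|J_-|\le J$ by the Cauchy–Schwarz inequality. By integration, $\kappa_\sigma(1-t)=1-Dt+\frac23Jt^{3/2}+o(t^{3/2})$, and the corresponding coefficient at $-1$ is $\frac23J_-$. Induction in (1) now gives
$$\kappa^\ell_{\rm RF}(1-t)=1-D^{\ell-1}t+a_\ell t^{3/2}+o(t^{3/2}),\qquad\kappa^\ell_{\rm NTK}(1-t)=\sum_{i=0}^{\ell-1}D^i-b_\ell\sqrt t+o(\sqrt t).$$

Since $\sigma$ is neither even nor odd, $|\kappa_\sigma(-1)|<1$. Also $\kappa_\sigma$ maps $(-1,1)$ into itself. Thus for $\ell\ge2$ the point $u_\ell=\kappa_{\rm RF}^\ell(-1)$ lies in $(-1,1)$, where $\kappa_\sigma$ and $\kappa_{\sigma'}$ are analytic.

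The two kernels therefore have expansions at $-1$ with singular terms $a_\ell^-t^{3/2}$ and $-b_\ell^-\sqrt t$. We have $|a_2^-|\le a_2$ and $|b_2^-|\le b_2$. Each further layer multiplies both coefficients by $\kappa_{\sigma'}(u_{\ell-1})\in[-D,D]$, whereas $a_\ell>Da_{\ell-1}$ and $b_\ell>Db_{\ell-1}$. The inequalities are thus strict for $\ell\ge3$, and Theorem 1(a) completes the proof. ∎

### D.2 Proof of Corollary 5

For $j=2$, the weights in (9) are $w_k(l)=(l+\gamma)/\gamma$, which do not depend on $k$. Hence $\mu_{k+2}\le\mu_k$.

Take an integer $M>\nu$, and let $\tilde\kappa(t)=\kappa(t)((1+t)/2)^M\in\mathcal P_{d+2}$. By (5), for $k\ge M$,
$$\Big(\frac{1+t}2\Big)^MP_{k,d}=\sum_{|i|\le M}\pi_iP_{k+i,d},\qquad\pi_i\ge0.$$
Evaluating at $t=\pm1$ shows that each parity class carries total weight $1/2$. With $m_k=(\mu_k(\kappa)+\mu_{k+1}(\kappa))/2$, monotonicity gives
$$m_{k+M-1}\le\mu_k(\tilde\kappa)\le m_{k-M}.$$
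The stated asymptotic for $\mu_k+\mu_{k+1}$ is therefore equivalent to (S) for $\tilde\kappa$ with $(c_1,c_{-1})=(c,0)$. By Theorem 1, this is equivalent to (E) for $\tilde\kappa$. At $-1$, (E) holds automatically because $M>\nu$. At $1$, it is equivalent to the stated expansion of $\kappa$. ∎
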